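# Identification and Estimation of Elliptical Location and Shape under Unknown Factorizable Missingness Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-free estimators of the shape matrix are in general inconsistent if data are not missing at random. We study elliptical data in dimension $d\ge2$ with an unknown continuous density generator. The probability of a complete record is assumed to be a finite product of unknown functions, each constant along some unknown direction. This covers self-masking, monotone MAR, and index models with unknown links. If complete records occur throughout some open set, location and shape are identified under all such mechanisms if and only if the logarithm of the generator is not a polynomial on any interval. Among normal variance mixtures, the normal distribution is the only exception. We construct an estimator which needs a bound on the number of factors and a ball on which the density of the complete records is bounded above and below and their probability is bounded below. It is consistent without smoothness of the mechanism. It is $\sqrt n$-consistent if that density is Hölder of order greater than $d$, and asymptotically normal if the directions are also known. For non-normal variance mixtures under self-masking, a pairwise version attains an entrywise error of order $(\log d)/\sqrt n$ under boundedness and moment conditions, with no smoothness of the mechanism.

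*Key words:* Elliptical distribution, identifiability, missing not at random, ridge function, self-masking, shape matrix, Tyler's M-estimator.

## 1. Introduction

The shape matrix of an elliptical distribution can be estimated without knowing its radial law (Tyler, 1987). Frahm and Jaekel (2010) carried this property over to incomplete data which are missing completely at random (MCAR). The robust estimators of Danilov et al. (2012) and Frahm et al. (2020) rest on the same assumption. In the simulation study of Frahm and Jaekel, a bias remains in large samples if the data are only missing at random (MAR) or not missing at random (NMAR). The mechanism is rarely better known than the radial law, so it is natural to ask whether both can be left unspecified.

Existing results suggest that they cannot. If the distribution of the data is unrestricted, a missingness graph fails to identify the full law as soon as one variable affects its own missingness (Nabi et al., 2020). Miao et al. (2016) identify normal and $t$ mixtures under parametric mechanisms. D'Haultfœuille (2010) and Li et al. (2023) allow nonparametric mechanisms, but they need specified exclusion restrictions and a completeness condition. Under self-masking, the condition of Li et al. fails for spherical data, because an odd function divided by the response probability has conditional mean zero among the complete records. Verchand et al. (2026) study normal data under mechanisms which are only required to be close to MCAR, and find that the sample size must grow exponentially in the inverse accuracy.

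We show that both can be left unspecified for a large class of mechanisms, provided the data are *not* normal. The probability of a complete record has to be a product of factors, each of which ignores at least one direction of $\mathbb R^d$. The factors and the directions may be unknown, and every variable may affect the missingness of every other. We determine exactly which continuous generators identify location and shape in this class. All non-normal variance mixtures of the normal distribution do, including every $t$-distribution. Under local regularity conditions the parameters can be estimated at the rate $n^{-1/2}$.

Several ingredients are classical. Removing directional terms by finite differences goes back to proofs of the Darmois–Skitovich theorem (Kagan et al., 1973) and is standard for ridge functions (Pinkus, 2015). Liang and Qin (2000) remove a separable selection probability by odds ratios. Non-normality is a source of identification in independent component analysis (Comon, 1994) and in causal models with selection (Zhang et al., 2016). To our knowledge, the characterization in Theorem 1 and its consequences for missing data are new.

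Section 2 describes the model. Section 3 contains the identification theorem, its converse, and a complete criterion for missingness graphs. Section 4 presents the estimators and their large-sample properties. Section 5 comments on computation and Section 6 concludes.

## 2. Elliptical Distributions and Factorizable Mechanisms

Let $d\ge2$ and let the random vector $X$ have the Lebesgue density $g\{q(x)\}$, where

$$q(x)=(x-\mu)^{\mathsf T}\Omega^{-1}(x-\mu).$$

Here $\mu\in\mathbb R^d$ is the location vector, $\Omega$ is the positive-definite shape matrix with $\det\Omega=1$, and the generator $g\colon(0,\infty)\to[0,\infty)$ is continuous. No moments are required. Unlike Frahm and Jaekel (2010), we assume elliptical symmetry, so the generating variate must not depend on the direction.

We call $g$ *informative* if there is no open interval on which $g$ is positive and $\log g$ is a polynomial. A *normal variance mixture* is a vector $X=\mu+\tau\Sigma^{1/2}Z$, where $\Sigma$ is positive-definite, $Z$ is standard normal, and $\tau>0$ is independent of $Z$.

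**Lemma 1.** *The generator of a normal variance mixture is positive and real-analytic on $(0,\infty)$. It is informative unless $\tau$ is almost surely constant.*

**Proof.** The generator is the Laplace transform of a positive measure on $(0,\infty)$ and is finite on $(0,\infty)$. Hence it is positive, decreasing, and analytic. The second derivative of $\log g$ is the variance of an exponential tilt of that measure, which is positive unless $\tau$ is constant. If $\log g$ were a polynomial on an interval, it would be one on $(0,\infty)$. But no polynomial is decreasing and strictly convex on $(0,\infty)$. ∎

Let $M_i=1$ if $X_i$ is observed and $M_i=0$ otherwise. The probability of a complete record and the *complete-case density* are

$$\pi(x)=\mathbb P(M_1=\dots=M_d=1\mid X=x),\qquad f(x)=g\{q(x)\}\,\pi(x).$$

The function $f$ is determined by the distribution of the observed data. Its integral may be less than one.

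**Definition 1.** The mechanism is *factorizable* with directions $v=(v_1,\dots,v_m)$ if $\pi=\pi_1\cdots\pi_m$ almost everywhere, where the $v_j$ are unit vectors and the $\pi_j\colon\mathbb R^d\to[0,\infty)$ are Borel functions with $\pi_j(x+tv_j)=\pi_j(x)$ for all $x$ and $t$.

By the chain rule, $\pi$ is the product of the $d$ probabilities $\mathbb P(M_i=1\mid X,\,M_1=\dots=M_{i-1}=1)$. It suffices that each of them depends on $X$ through fewer than $d$ linear combinations. The following cases are included.

a. *Self-masking.* The $M_i$ are independent given $X$, and $\mathbb P(M_i=1\mid X)=p_i(X_i)$ with arbitrary functions $p_i$.

b. *Omitted variables.* Each of the $d$ probabilities omits at least one variable. This covers MCAR and monotone MAR. After grouping factors we can always take $v=(e_1,\dots,e_d)$, whichever variables are omitted.

c. *Index models.* The $i$th probability is $F_i(\alpha_i^{\mathsf T}X)$, where the link $F_i$ and the vector $\alpha_i$ are unknown. All coefficients may be nonzero.

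The MCAR, MAR, and NMAR designs in the simulation study of Frahm and Jaekel (2010) are factorizable with a single factor.

## 3. Identification of Location and Shape

A simple case shows why non-normality helps. Let $d=2$, let $\Omega$ be diagonal, and let $h=\log g$ be smooth. Under self-masking with positive $p_1,p_2$,

$$\partial_1\partial_2\log f(x)=4h''\{q(x)\}\,(x_1-\mu_1)(x_2-\mu_2).$$

The mechanism has disappeared. For normal data the right-hand side is zero, but for a $t$-distribution its sign changes reveal $\mu$.

### 3.1. The Characterizing Equation

Derivatives are understood in the sense of distributions. Write $D_v=\partial_{v_1}\cdots\partial_{v_m}$ for a product of directional derivatives. For an open set $B$, let $\mathcal T(B)$ be the set of distributions $w$ on $B$ such that $D_vw=0$ for some $m$ and some nonzero $v_1,\dots,v_m$. The operators $D_v$ commute, so $\mathcal T(B)$ is a vector space.

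**Lemma 2.** *(i) Let $B$ be an open ball and $E\subset B$ a measurable set. Suppose that $w=\psi_1+\dots+\psi_m$ on $E$, where $\psi_j\colon\mathbb R^d\to\mathbb R$ is constant along $v_j$. Suppose further that either $w$ is locally integrable and $B\setminus E$ is a null set, or $w$ is real-analytic on $B$ and $E$ has positive measure. Then $D_vw=0$ on $B$.*

*(ii) Let $L=\sum_ka_k\partial_k$ have affine coefficients $a_k$. If $D_vw=0$, then $D_v^2Lw=0$. In particular, $L$ maps $\mathcal T(B)$ into itself.*

**Proof.** (i) Let $\Delta_t$ be the product of the $m$ difference operators with steps $tv_1,\dots,tv_m$. It annihilates every $\psi_j$. Take a ball $B'$ whose closure lies in $B$ and which meets $E$ in a set of positive measure. For small $t$ we have $\Delta_tw(x)=0$ at every $x\in B'$ for which all points $x+t\sum_{j\in S}v_j$, $S\subset\{1,\dots,m\}$, belong to $E$.

In the first case this holds for almost all $x\in B'$. In the second case it holds on a set of positive measure, since translations are continuous in $L^1$, and hence on all of $B'$ by analyticity. Finally, $t^{-m}\Delta_tw\to D_vw$ as $t\to0$, and such balls $B'$ exhaust $B$.

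(ii) The commutator $[D_v,L]$ has constant coefficients and so commutes with $D_v$. Thus $D_v^2Lw=D_vLD_vw+[D_v,L]D_vw=0$. ∎

For a polynomial $r$ of degree at most two, define

$$\{r,w\}_{ij}=\partial_ir\,\partial_jw-\partial_jr\,\partial_iw .$$

As an operator on $w$, this is of the type considered in Lemma 2 (ii). If $w=h\circ q$ is locally integrable and $h$ is continuous, then $\{q,w\}_{ij}=0$, as is seen by approximating $h$ with smooth functions. The next theorem states that this property singles out $q$, even if the brackets are known only modulo $\mathcal T(B)$.

**Theorem 1.** *Let $g$ be informative and let $B$ be an open ball with $\mu\notin B$ on which $g\circ q>0$. Put $u=\log g\circ q$. If $r$ is a polynomial of degree at most two and $\{r,u\}_{ij}\in\mathcal T(B)$ for all $i<j$, then $r=aq+a'$ for some constants $a,a'$.*

**Proof.** An affine change of variables replaces the brackets by linear combinations of each other and preserves $\mathcal T$. So we may assume that $q(x)=\|x\|^2$ and that $B$ is an open ellipsoid not containing $0$. Let $h=\log g$ and $L_{ij}=x_i\partial_j-x_j\partial_i$. Since $q$ has no critical point in $B$, the distribution $\gamma=h'\circ q$ is well defined, and

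$$L_{ij}\gamma=0,\qquad \{r,u\}_{ij}=-2(L_{ij}r)\,\gamma .$$

A polynomial which is annihilated by all $L_{ij}$ is a polynomial in $q$. Hence, if the assertion is false, $P=L_{ij}r\neq0$ for some $i<j$. We derive a contradiction in two steps.

*Step 1: $P\gamma$ is a polynomial.* Let $\mathcal E$ be the smallest vector space of polynomials which contains $P$ and is stable under all $L_{kl}$. Its elements have degree at most two. The space $\mathcal W=\{Q\gamma:Q\in\mathcal E\}$ is finite-dimensional. It is stable under all $L_{kl}$, because $L_{kl}(Q\gamma)=(L_{kl}Q)\gamma$. By hypothesis and Lemma 2 (ii), $\mathcal W\subset\mathcal T(B)$. So a single operator $D_v$ annihilates $\mathcal W$.

Consider the ideal

$$J=\{A\in\mathbb R[\xi_1,\dots,\xi_d]:A(\partial)w=0\text{ for all }w\in\mathcal W\}.$$

It contains $p(\xi)=\prod_jv_j^{\mathsf T}\xi$. Direct calculation gives $[L_{kl},A(\partial)]=(L_{kl}A)(\partial)$, where on the right $L_{kl}$ acts on the variable $\xi$. Since $\mathcal W$ is stable under $L_{kl}$, so is $J$. The elements of $J$ of degree at most $\deg p$ form a finite-dimensional space, which is therefore stable under the plane rotations $\exp(\theta L_{kl})$. These generate $SO(d)$. Hence $p(O\xi)\in J$ for every $O\in SO(d)$.

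Let $\zeta\in\mathbb C^d$ be nonzero, and let $y\ne0$ be its real or imaginary part. Choose a rotation $O$ with $v_j^{\mathsf T}Oy\ne0$ for all $j$. Then $p(O\zeta)\neq0$. Thus the elements of $J$ have no common complex zero other than $0$. By Hilbert's Nullstellensatz, and after taking real parts, $\xi_1^N,\dots,\xi_d^N\in J$ for some $N$. All derivatives of order $dN$ of any $w\in\mathcal W$ therefore vanish. Since $B$ is connected, $w$ is a polynomial. In particular, $P\gamma$ is a polynomial.

*Step 2: $h$ is a polynomial on an interval.* On a smaller ball where $P\ne0$, we can write $\gamma=R_0/P_0$ with coprime polynomials $R_0,P_0$ such that $P_0$ divides $P$. For $L=L_{kl}$, the equation $L\gamma=0$ gives

$$P_0\,LR_0=R_0\,LP_0 .$$

So $P_0$ divides $LP_0$, and comparing degrees shows that $LP_0=cP_0$ for a constant $c$. The integral of $P_0LP_0=L(P_0^2)/2$ over the unit ball is zero, whence $c=0$. It follows that $P_0$ and $R_0$ are polynomials in $q$.

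If $P_0$ were not constant, it would have degree two, and $P$ would be a constant multiple of it. Then $P$ would be constant on every sphere around $0$. But $P=L_{ij}r$ has mean zero on each such sphere, which forces $P=0$. Hence $P_0$ is constant and $h'$ is a polynomial on an interval. This is impossible for an informative generator. ∎

### 3.2. The Identification Theorem

**Theorem 2.** *Let $(\mu,\Omega,g,\pi)$ and $(\tilde\mu,\tilde\Omega,\tilde g,\tilde\pi)$ be two models with factorizable mechanisms and the same complete-case density $f$. The numbers of factors and their directions may differ. Suppose that $g$ is informative and that*

*(a) $f>0$ almost everywhere on some ball, or*

*(b) $g$ and $\tilde g$ are positive and real-analytic on $(0,\infty)$, and complete records have positive probability.*

*Then $\tilde\mu=\mu$ and $\tilde\Omega=\Omega$.*

**Proof.** Choose an open ball $B$ which contains neither $\mu$ nor $\tilde\mu$ and on which $g\circ q$ and $\tilde g\circ\tilde q$ are positive. We can arrange that $E=B\cap\{f>0\}$ has full measure in $B$ in case (a), by continuity of the generators, and positive measure in case (b). Put $u=\log g\circ q$ and $\tilde u=\log\tilde g\circ\tilde q$. Almost everywhere on $E$ all factors are positive and

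$$u-\tilde u=\sum_j\log\tilde\pi_j-\sum_j\log\pi_j .$$

Set the logarithm of a factor to zero where the factor vanishes. Then Lemma 2 (i) gives $u-\tilde u\in\mathcal T(B)$. By Lemma 2 (ii),

$$\{\tilde q,u\}_{ij}=\{\tilde q,u-\tilde u\}_{ij}\in\mathcal T(B).$$

Theorem 1 yields $\tilde q=aq+a'$, where necessarily $a>0$. Both quadratics are then minimized at the same point, so $\tilde\mu=\mu$. Comparing determinants gives $a=1$ and $\tilde\Omega=\Omega$. ∎

Only complete records have been used, and the mechanism may delete entire regions of the sample space. The condition on $g$ cannot be weakened, even if all observed data are used and $g$ is known.

**Theorem 3.** *Suppose that $g$ is not informative. For every $(\mu,\Omega)$ and every $(\tilde\mu,\tilde\Omega)$ sufficiently close to it, there are factorizable mechanisms under which $(\mu,\Omega,g)$ and $(\tilde\mu,\tilde\Omega,g)$ produce the same distribution of the observed data, with $f>0$ on an open cube. If $\log g$ is a polynomial on $(0,\infty)$, this holds for every $(\tilde\mu,\tilde\Omega)$, with mechanisms which are positive everywhere.*

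**Proof.** Let $\log g$ be a polynomial on an open interval $I$. If the parameters are close, there is an open cube $C$ on which both $q$ and $\tilde q$ take values in $I$. On $C$, the function $\log g\circ q-\log g\circ\tilde q$ is a polynomial. Powers of linear forms span all polynomials (Pinkus, 2015, Ch. 5), so it equals $\sum_j\rho_j(a_j^{\mathsf T}x)$ with finitely many univariate polynomials $\rho_j$. Put

$$\pi(x)=1_C(x)\prod_j\min\{1,e^{-\rho_j(a_j^{\mathsf T}x)}\},\qquad \tilde\pi(x)=1_C(x)\prod_j\min\{1,e^{\rho_j(a_j^{\mathsf T}x)}\}.$$

Both are factorizable, since $d\geq 2$ and $1_C$ is a product of functions of one coordinate. Moreover, $(g\circ q)\,\pi=(g\circ\tilde q)\,\tilde\pi$. Let every record be either complete or entirely missing. Then the distributions of the observed data coincide. If $I=(0,\infty)$, take $C=\mathbb R^d$. ∎

Thus the $t$-distributions in the study of Frahm and Jaekel (2010) are covered by Theorem 2. Their normal distribution and their power-exponential distribution with exponent $5$ fall under Theorem 3.

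### 3.3. Missingness Graphs

A *missingness graph* is a directed acyclic graph on $X_1,\dots,X_d,M_1,\dots,M_d$ with no edge from an indicator to a variable. It describes all mechanisms of the form $\mathbb P(M\mid X)=\prod_i\mathbb P(M_i\mid\text{parents of }M_i)$. We impose no conditional independence on $X$.

**Corollary 1.** *Let $X$ range over the non-normal normal variance mixtures. Let the mechanism range over those which are described by a given missingness graph and give complete records a positive probability. Then $(\mu,\Omega)$ is identified if and only if no indicator has all of $X_1,\dots,X_d$ as parents.*

**Proof.** If every indicator omits a variable, the mechanism is factorizable, and Lemma 1 and Theorem 2 (b) apply.

Conversely, suppose that $M_i$ has all variables as parents. Take $j\neq i$ and put $\tilde X=X+(1+X_j-\mu_j)e_i$. This is a normal variance mixture with the same $\tau$, but with a different location and shape. It agrees with $X$ outside the $i$th coordinate. Let $G$ and $\tilde G$ be the two densities. Let all other variables be always observed, and let the $i$th be observed with probability $\min\{1,\tilde G/G\}$ and $\min\{1,G/\tilde G\}$, respectively. Both models have the complete-case density $\min\{G,\tilde G\}$. The remaining variables have the same distribution in both models, so the incomplete records also agree in distribution. ∎

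The criterion permits self-masking edges and colluders, which are the two obstructions to identifying the full law in the nonparametric model (Nabi et al., 2020).

Two examples mark the limits of Theorem 2. In both, records are either complete or entirely missing.

First, the radial law is in general not identified, so shape is the appropriate target. Let $\tilde g(s)=c\,g(s)e^{-s}$, where $c\ge1$ is the normalizing constant. Then $g$ with the factorizable mechanism $\pi=e^{-q}$ cannot be distinguished from $\tilde g$ with $\tilde\pi=1/c$.

Second, products cannot be replaced by mixtures of products. Let $g(s)\propto(1+s/\nu)^{-k}$ be a $t$-generator for which $k=(d+\nu)/2$ is an integer. For small $\varepsilon$, expanding the $k$th power shows that $\pi=\varepsilon e^{-\|x\|^2}/(g\circ q)$ is a finite mixture of factorizable mechanisms. The resulting $f=\varepsilon e^{-\|x\|^2}$ does not involve $\mu$ or $\Omega$.

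## 4. Estimation

We observe $n$ independent records $(M^{(t)},X^{(t)})$, of which only the components with $M^{(t)}_i=1$ are available. The letters $c$ and $C$ now denote positive constants whose values may change.

### 4.1. The Minimum-Distance Approach

Theorem 1 characterizes $q$ by equations which are linear in $q$. Neither the generator nor the factors have to be fitted.

Let $\mathcal Q$ be the space of polynomials $r(x)=x^{\mathsf T}Kx-2a^{\mathsf T}x$ with symmetric $K$, equipped with the Euclidean norm of the coefficients. Let $r_0\in\mathcal Q$ be the positive multiple of $q-q(0)$ with norm one. If $K$ is positive-definite, we associate with $r$ the parameters

$$K^{-1}a\quad\text{and}\quad(\det K)^{1/d}K^{-1}. \tag{1}$$

This map is smooth near $r_0$ and sends $r_0$ to $(\mu,\Omega)$.

Fix an open ball $B$, an upper bound $m$ for the number of factors, and an integer $s_0>d/2$. Put $s=s_0+2m+1$. Let $H^{-s}(B)$ be the dual of the Sobolev space $H^s_0(B)$. Let $\mathcal H$ be the Hilbert space of families $(w_{ij})_{i<j}$ with entries in $H^{-s}(B)$, and write $\|\cdot\|_*$ for the norm of $H^{-s_0}(B)$. For $w\in L^1(B)$ and unit vectors $v=(v_1,\dots,v_m)$, define the linear map

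$$T_v(w)\colon\mathcal Q\to\mathcal H,\qquad T_v(w)r=\big(D_v^2\{r,w\}_{ij}\big)_{i<j}.$$

Integration by parts gives

$$\big\langle D_v^2\{r,w\}_{ij},\varphi\big\rangle=-\int_Bw\,\{r,D_v^2\varphi\}_{ij} \tag{2}$$

for test functions $\varphi$. Thus $T_v(w)$ is continuous in $v$. By (2) and the Sobolev embedding $H_0^{s_0}(B)\subset L^\infty(B)$,

$$\sup_v\|T_v(w)\|\le C\|w\|_*,\qquad \|w\|_*\le C\|w\|_{L^1(B)} . \tag{3}$$

Let $\mathcal V$ be a compact set of $m$-tuples of unit vectors. It may consist of one tuple if the directions are known, as in Cases a and b of Section 2, and of all tuples otherwise. Given an estimate $\hat\ell$ of $\log f$ on $B$, take a measurable selection

$$(\hat r,\hat v)\in\operatorname*{arg\,min}_{\|r\|=1,\ v\in\mathcal V}\|T_v(\hat\ell)r\|, \tag{4}$$

with the sign chosen such that $\operatorname{tr}\hat K\ge0$. Define $(\hat\mu,\hat\Omega)$ by (1), and arbitrarily if $\hat K$ is not positive-definite.

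**Assumption A.** The generator is informative, and the mechanism is factorizable with directions $v^*\in\mathcal V$. On a neighborhood of the closure of $B$, the functions $\pi$ and $f$ are bounded away from zero and $f$ is bounded.

The directions themselves need not be identified. The following bound holds uniformly in them.

**Proposition 1.** *Under Assumption A we have $T_{v^*}(\log f)r_0=0$, and there is a $c>0$ such that*

$$\|T_v(\log f)r\|\ge c\,\operatorname{dist}(r,\mathbb Rr_0)$$

*for all $r\in\mathcal Q$ and $v\in\mathcal V$. Consequently,*

$$\operatorname{dist}(\hat r,\mathbb Rr_0)\le\frac2c\,\sup_{v}\|T_v(\hat\ell-\log f)\| . \tag{5}$$

**Proof.** On $B$ we have $\log f=u+\log\pi$, where $u=\log g\circ q$ and both terms are bounded. Lemma 2 gives $D_{v^*}^2\{r,\log\pi\}_{ij}=0$ for every $r$. Together with $\{r_0,u\}_{ij}=0$, this proves the first assertion. It also shows that

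$$D_{v^*}^2D_v^2\{r,\log f\}_{ij}=D_{v^*}^2D_v^2\{r_\perp,u\}_{ij}, \tag{6}$$

where $r_\perp$ is the component of $r$ orthogonal to $r_0$.

Let $\|r_\perp\|=1$. By Theorem 1, applied to a smaller ball not containing $\mu$, the right-hand side of (6) is nonzero for some $i<j$. So its pairing with some $\varphi\in C_c^\infty(B)$ is nonzero. This pairing is continuous in $(v,r_\perp)$. By compactness there are finitely many test functions such that, for every $(v,r_\perp)$, one of the corresponding pairings has absolute value at least a fixed $c'>0$. The pairing of the left-hand side of (6) with $\varphi$ is at most $\|D_{v^*}^2\varphi\|_{H^s}\|T_v(\log f)r\|$ in absolute value. The lower bound follows by homogeneity.

Finally, let $\eta$ be the supremum in (5). By (4),

$$\|T_{\hat v}(\log f)\hat r\|\le\|T_{\hat v}(\hat\ell)\hat r\|+\eta\le\|T_{v^*}(\hat\ell)r_0\|+\eta\le2\eta. \qquad∎$$

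### 4.2. Asymptotic Distribution

Let $\kappa$ be a bounded kernel with compact support and integral one, and let $b=b_n$ be a bandwidth. Let $\delta_t$ indicate that record $t$ is complete. Put

$$\hat f(x)=\frac1{nb^d}\sum_{t=1}^n\delta_t\,\kappa\Big(\frac{X^{(t)}-x}b\Big),\qquad\hat\ell=\log\max\{\hat f,1/n\}.$$

The weak norm in (3) averages out the noise of $\hat f$, as in other undersmoothed plug-in estimators (Newey, 1994).

**Theorem 4.** *Let $d$ be fixed and suppose that Assumption A holds.*

*(i) If $\kappa\ge0$, $b\to0$, and $nb^d/\log n\to\infty$, then $(\hat\mu,\hat\Omega)\to(\mu,\Omega)$ in probability.*

*(ii) Suppose that $f$ is Hölder of order $\beta>0$ on a neighborhood of the closure of $B$, that the moments of $\kappa$ of all positive orders below $\beta$ vanish, and that $b=n^{-1/(\beta+d)}$. Then*

$$\|\hat\mu-\mu\|+\|\hat\Omega-\Omega\|=O_P\big(n^{-1/2}+n^{-\beta/(\beta+d)}\big).$$

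*(iii) If in addition $\beta>d$ and $\mathcal V=\{v^*\}$, then $\sqrt n\,(\hat\mu-\mu,\hat\Omega-\Omega)$ converges in distribution to a centered normal law.*

**Proof.** Put $\bar f=\mathbb E\hat f$. In all cases $\bar f$ lies between two positive constants on $B$ for large $n$. The $L^1(B)$-norm of $\log\bar f-\log f$ tends to zero in (i) and is $O(b^\beta)$ in (ii). Write

$$\hat\ell-\log\bar f=\frac{\hat f-\bar f}{\bar f}+\rho .$$

At a point where $\hat f\ge\bar f/2$, we have $|\rho|\le C(\hat f-\bar f)^2$. Otherwise $|\rho|\le Cn$, and by Bernstein's inequality this case has probability at most $\exp(-cnb^d)$. Since $\operatorname{Var}\hat f\le C/(nb^d)$, it follows that $\mathbb E\|\rho\|_{L^1(B)}=O\{1/(nb^d)\}$.

The term $(\hat f-\bar f)/\bar f$ is the centered average of $n$ independent and identically distributed functions whose $L^1(B)$-norms are bounded by a constant. By (3), their norms in the Hilbert space $H^{-s_0}(B)$ are bounded too. So the average has norm $O_P(n^{-1/2})$ in that space. Altogether,

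$$\|\hat\ell-\log f\|_*=O_P\Big(n^{-1/2}+\frac1{nb^d}+\|\log\bar f-\log f\|_{L^1(B)}\Big).$$

Now (3), (5), and the smoothness of (1) prove (i) and (ii).

For (iii), put $T=T_{v^*}(\log f)$ and $\hat T=T_{v^*}(\hat\ell)$, so that $\|\hat T-T\|=O_P(n^{-1/2})$. The kernel of $T$ is $\mathbb Rr_0$. We have $\hat r=r_0+\hat r_\perp+O_P(1/n)$ with $\hat r_\perp=O_P(n^{-1/2})$. Moreover, $\hat r$ is an eigenvector of $\hat T^*\hat T$ with eigenvalue $\|\hat T\hat r\|^2=O_P(1/n)$. Expanding the eigenvalue equation gives

$$T^*T\hat r_\perp+T^*(\hat T-T)r_0=O_P(1/n).$$

Let $(T^*T)^+$ be the Moore–Penrose inverse. By (3), the map $w\mapsto-(T^*T)^+T^*T_{v^*}(w)r_0$ is bounded on $L^1(B)$. So it equals $w\mapsto\int_Bw\phi$ for a bounded $\mathcal Q$-valued function $\phi$. It annihilates constants, whence $\int_B\phi=0$. For $\beta>d$, both $b^\beta$ and $1/(nb^d)$ are $o(n^{-1/2})$. Therefore

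$$\hat r-r_0=\int_B\phi\,\frac{\hat f-\bar f}{\bar f}+o_P(n^{-1/2}).$$

The integral is the centered average of the vectors $\delta_t\phi_b(X^{(t)})$, where $\phi_b$ is the convolution of $1_B\phi/\bar f$ with the rescaled kernel. Now $\phi_b\to1_B\phi/f$ in $L^2(\mathbb R^d)$, and $f$ is bounded on the support of $\phi_b$ for large $n$. Thus $\phi_b$ can be replaced by its limit at the cost of $o_P(n^{-1/2})$. The central limit theorem yields

$$\sqrt n\,(\hat r-r_0)\xrightarrow{\mathrm d}\mathcal N\Big(0,\int_B\frac{\phi\phi^{\mathsf T}}f\Big).$$

The delta method applied to (1) completes the proof. ∎

### 4.3. The Self-Masking Case

Theorem 4 needs a smooth mechanism for the rate $n^{-1/2}$, and it uses complete records, which are rare if $d$ is large. Under self-masking both drawbacks can be removed. Suppose that

$$\mathbb P(M_i=M_j=1\mid X_i,X_j)=p_i(X_i)\,p_j(X_j)\qquad\text{for all }i\ne j. \tag{7}$$

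We assume that each $p_i$ is bounded away from zero on a known interval. After an affine transformation of each variable, this interval is $[0,1]$.

Fix a pair of variables, and consider only records in which both are observed and lie in $[0,1)$. Divide $[0,1)$ into $N=\lceil n^{1/4}\rceil$ half-open intervals $I_1,\dots,I_N$ of length $b=1/N$. The estimate is computed as follows.

1. From the first $\lfloor n/2\rfloor$ records, compute the mean $\hat x_k$ of those values of the first variable which fall into $I_k$. Define $\hat y_l$ in the same way for the second variable.
2. From the remaining records, compute the count $n_{kl}$ of the cell $I_k\times I_l$.
3. Let $\hat\ell$ be the bilinear interpolant of the values $\log n_{kl}$ at the nodes $(\hat x_k,\hat y_l)$.
4. Apply (4) in dimension two, with $\mathcal V=\{(e_1,e_2)\}$ and with $B$ the disc of radius $1/4$ around $(1/2,1/2)$.

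If a mean is undefined or a count is zero, the estimate is arbitrary. For $X=\mu+\tau\Sigma^{1/2}Z$, the pair $(i,j)$ provides estimates of $\mu_i$, $\mu_j$, and the ratios of the entries of the corresponding block of $\Sigma$. Multiplying ratios according to $\Sigma_{ij}/\Sigma_{11}=(\Sigma_{ij}/\Sigma_{ii})(\Sigma_{ii}/\Sigma_{11})$, we obtain an estimate $\hat S$ of $S=\Sigma/\Sigma_{11}$, the shape matrix normalized by its first entry.

**Theorem 5.** *Let $X=\mu+\tau\Sigma^{1/2}Z$ be a normal variance mixture with nonconstant $\tau$ and $\mathbb E\tau^{-4}<\infty$. Suppose that $|\mu_i|\le\Gamma$ for all $i$, and that all $2\times2$ principal submatrices of $\Sigma$ have eigenvalues in $[1/\Gamma,\Gamma]$. Let (7) hold with Borel functions satisfying $\varepsilon\le p_i\le1$ on $[0,1]$, where $\varepsilon>0$.*

*Then there are constants $n_0,c,C$, depending only on $\Gamma$, $\varepsilon$, $s_0$, and the law of $\tau$, such that for $n\ge n_0$ and $1\le z\le cn^{1/4}$,*

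$$\max_i|\hat\mu_i-\mu_i|+\max_{i,j}|\hat S_{ij}-S_{ij}|\le\frac{Cz}{\sqrt n}$$

*with probability at least $1-Cd^2e^{-z}$.*

**Proof.** By a union bound it suffices to treat the pair $(1,2)$. Let $G$ be its density and $u=\log G$. Since $\mathbb E\tau^{-4}<\infty$, the function $G$ is twice continuously differentiable with bounded derivatives, and it is bounded away from zero on $[0,1]^2$. These bounds, and all $O$-terms below, are uniform over the admissible parameters and mechanisms.

*Step 1: Cell probabilities.* Let $P_{kl}$ be the probability that both variables are observed and fall into $I_k\times I_l$. Then $cb^2\le P_{kl}\le Cb^2$. Put $\alpha_k=\int_{I_k}p_1$, and let $\bar x_k$ be the mean of the density $p_1/\alpha_k$ on $I_k$. Define $\alpha_l'$ and $\bar y_l$ from $p_2$ in the same way. In a Taylor expansion of $G$ at $(\bar x_k,\bar y_l)$, the linear terms integrate to zero. Hence

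$$\log P_{kl}=\log\alpha_k+\log\alpha_l'+u(\bar x_k,\bar y_l)+O(b^2). \tag{8}$$

*Step 2: Nodes.* The observations averaged in $\hat x_k$ have a density proportional to $p_1\omega$ on $I_k$, where $\omega(x)=\int_0^1G(x,y)p_2(y)\,dy$. This function is Lipschitz and bounded away from zero. If $\xi$ has the density $p_1/\alpha_k$ on $I_k$, their mean differs from $\bar x_k$ by

$$\operatorname{Cov}\{\xi,\omega(\xi)\}/\mathbb E\omega(\xi)=O(b^2).$$

There are at least $cnb$ such observations, except with probability $e^{-cnb}$. In that case Hoeffding's inequality shows that $\hat x_k$ is within $b^2$ of their mean, except with probability $2e^{-cnb^3}$. The same applies to $\hat y_l$. So, outside an event of probability $Ce^{-cn^{1/4}}$, Eq. 8 holds for all $k,l$ with $(\hat x_k,\hat y_l)$ in place of $(\bar x_k,\bar y_l)$. We condition on a first half of the sample for which this is true.

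*Step 3: Interpolation.* Let $\chi_k(x)$ and $\chi'_l(y)$ be the piecewise linear hat functions of the nodes. Their supports have length at most $3b$, and each family sums to one on $B$ for large $n$. Let $n'$ be the size of the second half of the sample and put $e_{kl}=n_{kl}/(n'P_{kl})-1$. By Chernoff's inequality, $\max|e_{kl}|\le1/2$ except with probability $Ce^{-c\sqrt n}$.

Bilinear interpolation turns the array $\log n'+\log\alpha_k+\log\alpha'_l$ into a function $\psi_1(x)+\psi_2(y)$, and it reproduces $u$ up to $O(b^2)$. Thus, on $B$,

$$\hat\ell=\psi_1+\psi_2+u+\sum_{k,l}e_{kl}\chi_k\chi_l'+\rho,\qquad \|\rho\|_{L^1(B)}\le Cb^2+Cb^2\sum_{k,l}e_{kl}^2 . \tag{9}$$

*Step 4: Concentration.* Consider $n'$ independent and identically distributed elements of a Hilbert space with norm at most $\zeta$. By the bounded differences inequality (Boucheron et al., 2013, Ch. 6), their centered average has norm at most $\zeta(1+\sqrt{2z})/\sqrt{n'}$ with probability at least $1-e^{-z}$.

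The sum $\sum e_{kl}\chi_k\chi_l'$ is such an average in $H^{-s_0}(B)$ with $\zeta=C$, because $\chi_k\chi'_l/P_{kl}$ has a bounded $L^1$-norm. The vector $(be_{kl})$ is such an average in $\mathbb R^{N^2}$ with $\zeta=C/b$. So, except with probability $2e^{-z}$, the last two terms in the expansion (9) have $\|\cdot\|_*$-norm at most

$$C\Big(\sqrt{z/n}+b^2+\frac z{nb^2}\Big)\le\frac{Cz}{\sqrt n}.$$

Write $T=T_{(e_1,e_2)}$. Since $\partial_1\partial_2(\psi_1+\psi_2)=0$, Lemma 2 (ii) gives $T(\psi_1+\psi_2)=0$. Hence $\|T(\hat\ell)-T(u)\|\le Cz/\sqrt n$ by (3).

*Step 5: Conclusion.* The pair is a non-normal normal variance mixture. By Lemma 1 and Theorem 1, the kernel of $T(u)$ is exactly $\mathbb Rr_0$. The operator $T(u)$ depends continuously on the five parameters of the pair, which range over a compact set. So its second smallest singular value is bounded away from zero. The argument for (5) now gives $\operatorname{dist}(\hat r,\mathbb Rr_0)\le Cz/\sqrt n$.

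This bound is small for $n\ge n_0$ and $z\le cn^{1/4}$. The locations and ratios are Lipschitz functions of $r$ near the compact set of possible values of $r_0$, and the true ratios are bounded. The result follows, since the exceptional probabilities in Steps 2 and 3 are at most $Ce^{-z}$ in this range of $z$. ∎

For fixed $d$ the estimator is therefore $\sqrt n$-consistent, uniformly over all these mechanisms. For growing $d$ its entrywise error is $O_P\{(\log d)/\sqrt n\}$, provided $\log d=o(n^{1/4})$. The moment condition holds for every $t$-distribution, including the Cauchy distribution.

## 5. Numerical Implementation

If the directions are known, (4) is an eigenvalue problem of size $d(d+3)/2$. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $H_0^s(B)$. By (2),

$$\|T_v(\hat\ell)r\|^2=\sum_{i<j}\sum_{k\ge1}\Big(\int_B\hat\ell\,\{r,D_v^2\varphi_k\}_{ij}\Big)^2 .$$

This is a quadratic form in the coefficients of $r$, and $\hat r$ is an eigenvector for its smallest eigenvalue. All derivatives fall on the basis functions, so the data are never differentiated. Under self-masking each pair of variables requires one $5\times5$ eigenvalue problem. If the directions are unknown, the smallest eigenvalue must also be minimized over $\mathcal V$, and we make no claim about the cost of that search.

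We do not report a simulation study. The constants in Theorems 4 and 5 depend on the generator, and they must deteriorate as the distribution approaches an unidentified one such as the normal. In Theorem 4 they may also grow quickly with $d$ and $m$.

## 6. Conclusion

Location and shape of an elliptical distribution can be recovered when both the radial law and a factorizable missingness mechanism are unknown. If complete records occur throughout some open set, the exact condition on a continuous generator is that its logarithm is nowhere a polynomial. Among normal variance mixtures this excludes only the normal distribution. For the remaining mixtures, a missingness graph fails to identify location and shape only if one indicator depends on all variables. The rate $n^{-1/2}$ is attained under local smoothness in general, and without smoothness of the mechanism under the self-masking conditions of Theorem 5.

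These results depend on exact elliptical symmetry and on the product structure. They do not cover generalized elliptical distributions, latent mixtures of mechanisms, or arbitrary non-monotone MAR mechanisms. The estimators use only a part of the sample, and semiparametric efficiency in this model remains open.
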